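# Tight Rounding Bounds for Mixed-Integer Optimal Control under Minimum Down Time Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A *minimum down time* $C_D$ prevents a control that has been switched off from returning too early. We determine the effect of this restriction on the rounding step of the *combinatorial integral approximation* decomposition. For any number of controls and any grid of mesh size $\bar\Delta$, every relaxed control has a down time feasible rounding with accumulated deviation at most $\frac12C_D+\bar\Delta$. It can be computed with polynomially many arithmetic operations. This proves a conjecture of Zeile, Robuschi and Sager, whose bound has leading term $\frac34C_D$ for three or more controls. On equidistant grids of unrestricted length, we determine the worst case for $n_\omega$ controls up to $\bar\Delta/(2n_\omega-2)$. If a minimum up time $C_U$ is also imposed, we obtain the bound $\frac12C_D+C_U+\bar\Delta$, which we do not claim to be tight.

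**Keywords** Mixed-integer optimal control · combinatorial integral approximation · minimum dwell time constraints · chairman assignment problem

**Mathematics Subject Classification** 49M25 · 90C11 · 93C30 · 11K38

## 1 Introduction

We study mixed-integer optimal control problems (MIOCPs) in the partially outer convexified form

$$
\begin{aligned}
\inf_{\mathbf x,\omega}\quad&\Phi(\mathbf x(t_N))\\
\text{s.t.}\quad&\dot{\mathbf x}(t)=\sum_{i=1}^{n_\omega}\omega_i(t)\,\mathbf f(\mathbf x(t),v_i),\qquad \mathbf x(t_0)=\mathbf x_0,\\
&\omega(t)\in\{0,1\}^{n_\omega},\quad \sum_{i=1}^{n_\omega}\omega_i(t)=1\qquad\text{for } t\in[t_0,t_N].
\end{aligned}
$$

At each time, exactly one of $n_\omega\ge2$ controls, also called *modes*, is active. A *minimum down* (MD) time $C_D$ keeps a deactivated mode off for a prescribed period. A *minimum up* (MU) time $C_U$ keeps an activated mode on. Our question is how closely such binary controls can follow a given relaxed control.

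### 1.1 Related work

The combinatorial integral approximation (CIA) decomposition [9] first solves a relaxed problem on a grid and then rounds the solution. Under standard regularity assumptions, the resulting state error is bounded by a multiple of the accumulated control deviation [8]. Sum-up rounding is analyzed in [5], next forced rounding in [4], and rounding with switching costs in [1]. Dwell times are treated by extended formulations in [2] and within model predictive control in [3].

Without dwell times and on an equidistant grid, the rounding problem is the *chairman assignment problem*. Its optimal constant is $1-\frac1{2n_\omega-2}$, by results of Meijer and Tijdeman [7, 10]. The same constant holds on arbitrary grids [11]. Liu and Reis [6] attain it with a linear-time algorithm.

### 1.2 Results for the CIA decomposition

The closest earlier work is by Zeile, Robuschi and Sager [11]. Their main bound on the optimal deviation is

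$$
\theta^\star\le\frac{2n_\omega-3}{2n_\omega-2}\bigl(\max\{C_U,C_D\}+\bar\Delta\bigr),
$$

and they show that it is tight for MU times. For MD times alone they also obtain $\frac34C_D+\frac32\bar\Delta$. In [11, Remark 8] they conjecture the bound $\frac12C_D+\bar\Delta$ for any number of modes, and they doubt that a polynomial-time algorithm can achieve it. We know of no subsequent improvement of their MD bounds.

### 1.3 Contribution

We prove the conjectured bound by a polynomial-time construction. On equidistant grids we complement it with an almost matching lower bound. Table 1 compares the results. The bound $\frac12C_D+\bar\Delta$ is smaller than both earlier ones whenever $(n_\omega-2)C_D>\bar\Delta$.

| | Grid | Bound |
|---|---|---|
| Upper bound [11] | arbitrary | $\min\{\frac34C_D+\frac32\bar\Delta,\ \frac{2n_\omega-3}{2n_\omega-2}(C_D+\bar\Delta)\}$ |
| Upper bound, Theorem 2 | arbitrary | $\frac12C_D+\bar\Delta$ |
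| Upper bound, Theorem 2 | equidistant | $\frac{M_D+1}2\bar\Delta$ |
| Worst-case lower bound, Proposition 1 | equidistant | $\bigl(\frac{M_D+1}2-\frac1{2n_\omega-2}\bigr)\bar\Delta$ |

**Table 1** Rounding gap under MD constraints alone. The down time covers $M_D$ intervals.

Three ingredients are borrowed. The earliest deadline rule comes from [4, 10]. Our invariant (3.3) is a form of the counting argument used to analyze that rule, see [6, 11]. Steps of about half a down time, which leave only one mode blocked, were introduced in [11].

The new ingredient is the treatment of steps in which the blocked mode is the one we would like to activate. We divide the remaining waiting time among up to three modes, and we choose them so that the mode needed afterwards is available.

### 1.4 Outline

Section 2 states the rounding problems, and Section 3 introduces the rounding scheme. Section 4 contains the bounds and their tightness, and Section 5 concludes. The extension step on which the scheme rests is proved in Appendix A.

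### 1.5 Notations

We write $[n]:=\{1,\dots,n\}$. For a grid point $t$, the next grid point is $t^+$. In Section 3 and in the proofs, $n:=n_\omega$ and $\Delta:=\bar\Delta$.

## 2 Combinatorial Integral Approximation with Dwell Times

Let $t_0<\dots<t_N$ be a grid, with $\Delta_j:=t_j-t_{j-1}$ and $\bar\Delta:=\max_j\Delta_j$. A *relaxed control* is a matrix $\mathbf a\in[0,1]^{n_\omega\times N}$ whose columns sum to one. A *binary control* $\mathbf w$ is such a matrix with entries in $\{0,1\}$.

**Definition 1 (Problems (CIA-D) and (CIA-UD))** *A binary control satisfies the MD constraint if every mode deactivated at some $t_j$, $j\in[N-1]$, is inactive on all intervals that start in $[t_j,t_j+C_D)$. The MU constraint is the analogous condition for activated modes and $C_U$. Given $\mathbf a$, problem (CIA-D) minimizes*

$$
\theta(\mathbf w):=\max_{i\in[n_\omega],\,j\in[N]}\Bigl|\sum_{l\le j}(a_{i,l}-w_{i,l})\Delta_l\Bigr|
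$$

*subject to the MD constraint. Problem (CIA-UD) imposes both constraints. The optimal value is denoted by $\theta^\star$.*

**Definition 2 (Effective down time)** *For $0\le j<N$, let $t_{\nu(j)}$ be the first grid point after $t_j$ that is at least $t_j+C_D$, or $t_N$ if there is none. We set $\bar D:=\max_j(t_{\nu(j)}-t_j)$.*

Then $\bar\Delta\le\bar D\le C_D+\bar\Delta$. On an equidistant grid, $\bar D\le M_D\bar\Delta$ with $M_D:=\max\{1,\lceil C_D/\bar\Delta\rceil\}$. We define $M_U$ in the same way from $C_U$.

## 3 Down Time Bridging Rounding

Put $B:=\frac12(\bar D+\Delta)\ge\Delta$. We continue the grid beyond $t_N$ with steps $\Delta$ and relaxed values $1/n$. Let $A_i(u)$ be the integral over $[t_0,u]$ of the piecewise constant relaxed control of mode $i$.

For a grid point $t$, let $\sigma(t)$ be the last grid point not exceeding $t+B$, and let $\tau(t)$ be the last one not exceeding $t+2B-\Delta$. Both maps are nondecreasing. Since $\sigma(t)>t+B-\Delta$, we have

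$$
t<\sigma(t)\le\tau(t)\le\sigma(\sigma(t))\le\sigma(t)+B. \tag{3.1}
$$

**Definition 3 (Schedule and forward deviation)** *A schedule ending at the grid point $t$ assigns one mode to each grid interval in $[t_0,t]$. If mode $i$ is active for total time $W_i$, its forward deviation is*

$$
Q_i(u):=A_i(u)-W_i,\qquad u\ge t.
$$

*For $F\subseteq[n]$ we write $Q_F:=\sum_{i\in F}Q_i$.*

Forward deviations satisfy

$$
Q_{[n]}(u)=u-t,\qquad 0\le Q_F(u)-Q_F(v)\le u-v\quad\text{for }t\le v\le u. \tag{3.2}
$$

**Definition 4 (Valid schedule, blocked and free modes)** *A mode deactivated at $x$ is blocked until its release at $\tau(x)$. A mode that is not blocked is free; in particular, the last active mode is free. A schedule ending at $t$ is valid if it never activates a blocked mode and all accumulated deviations stay in $[-B,B]$ on $[t_0,t]$.*

**Definition 5 (Deadlines, due and fitting modes)** *In a valid schedule, the deadline of mode $i$ is $d_i:=\max\{u:Q_i(u)\le B\}$. We order the modes by deadline, breaking ties by index, and write $i\prec j$ if $i$ precedes $j$. The modes due at $u$ are*

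$$
H(u):=\{i:Q_i(u)>B\}=\{i:d_i<u\}.
$$

*Mode $i$ fits the interval $[x,y]$ if $Q_i(y)\ge y-x-B$.*

We use the following elementary facts without further comment.

- Each $H(u)$ is an initial segment of the order. A mode that is not used in an extension of the schedule gains no new predecessors.
- The deviation of a mode is nonincreasing while it is active and nondecreasing otherwise. So a mode used on a single interval that it fits keeps its deviation at least $-B$.
- A mode that fits $[x,y]$ fits all its subintervals.
- Let $y-x\le B$. A mode that does not fit $[x,y]$ has $Q_i(y)<0$. If $F\neq\emptyset$ and $Q_F(y)\ge y-x-B$, then some member of $F$ fits $[x,y]$.

**Definition 6 (Balanced schedule)** *A schedule ending at $t$ is balanced at the real number $u\ge t$ if $|H(u)|\le1$ or*

$$
Q_{H(u)}(u)\le u-t+\Delta. \tag{3.3}
$$

*It is balanced if this holds for all $u\ge t$.*

Balance prevents two modes from becoming urgent together. The next definition adds the conditions on blocked modes that allow the construction to continue.

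**Definition 7 (Regular schedule)** *A valid, balanced schedule ending at $t$ is regular if no mode is blocked, or if (R1)–(R3) below hold. In the latter case, let $p$ be the last active mode, let $e$ be the start of its last run, and let $f$ be the mode deactivated at $e$. By monotonicity of $\tau$, the mode $f$ is blocked, so $t<\tau(e)$.*

**(R1)** *$\sigma(e)\le t$ and $Q_f(\tau(e))\le B$.*

*Put $s:=\sigma(t)$. Put $r:=s$ if $Q_f(s)\le B$, and $r:=\tau(e)$ otherwise. List the modes other than $f$ as $g_1\prec g_2\prec\cdots$. Let $k$ be the first of them that fits $[t,r]$, and let $G$ be the set of those listed before $k$.*

**(R2)** *All modes in $G\cup\{k\}$ are free.*

**(R3)** *The schedule is of at least one of the following types.*

- *Type I: $t=\sigma(e)$, only $f$ is blocked, and the restriction to $[t_0,e]$ is balanced.*
- *Type II: $p$ fits $[t,\tau(e)]$, and if $p\in\{g_1,g_2\}$, then $p$ fits $[t,s]$.*

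By (R1) and (3.1), we have $\tau(e)\le r\le s$ and $Q_f(r)\le B$. Hence $Q_{[n]\setminus\{f\}}(r)\ge r-t-B$, so $k$ exists. For $n=2$, read $\{g_1,g_2\}$ as $\{g_1\}$.

A *bridge* fills the waiting period $[t,r]$ with modes other than $f$. Algorithm 1 summarizes the scheme. Its four cases are specified in Appendix A.2.

> **Algorithm 1: Down time bridging rounding (DBR)**
>
> Start with the empty schedule. While the schedule ends at some $t<t_N$, do the following.
>
> - If no mode is blocked, activate the first fitting mode on $[t,\sigma(t)]$.
> - Otherwise, apply the first case that holds:
>   1. If $f$ can wait, activate $k$.
>   2. If $f$ was stopped too early, reassign $[e,t]$ to $f$.
>   3. If a mode preceding $k$ is needed after the return of $f$, use a bridge that accounts for this mode.
>   4. Otherwise, bridge with $k$ or $p$ alone.
>
> Return the restriction of the schedule to $[t_0,t_N]$.

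## 4 Tight Bounds on the Integrality Gap for (CIA) with Down Time Constraints

### 4.1 Integrality Gap Results through Down Time Bridging Rounding

**Theorem 1 (Extension step)** *From every regular schedule one can construct a regular schedule that ends at a later grid point.*

*Proof* See Appendix A.

**Theorem 2 (Rounding gap for (CIA-D))** *For every $n_\omega\ge2$, every grid, every $C_D\ge0$ and every relaxed control, DBR returns a feasible solution of (CIA-D) with*

$$
\theta(\mathbf w^{\mathrm{DBR}})\le\tfrac12(\bar D+\bar\Delta)\le\tfrac12C_D+\bar\Delta.
$$

*On an equidistant grid, $\theta(\mathbf w^{\mathrm{DBR}})\le\frac12(M_D+1)\bar\Delta$. The number of arithmetic operations and comparisons is polynomial in $n_\omega$ and $N$.*

*Proof* The empty schedule has $Q_i\ge0$ for all $i$. It is therefore balanced by (3.2), and hence regular. At most $N$ applications of Theorem 1 give a valid schedule covering $[t_0,t_N]$. Its deviation is at most $B$. It satisfies the MD constraint, because $2B-\Delta=\bar D$ implies $\tau(t_j)\ge t_{\nu(j)}$.

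Since $B\le N\Delta$, only $O(N)$ grid points of the continued grid are ever used. Each extension step inspects $O(N)$ candidate schedules. Deadlines are obtained by inverting the piecewise linear functions $A_i$. Finally, $Q_F(u)-u$ is nonincreasing in $u$. So (3.3) needs one test for each of the at most $n$ sets $F=H(u)$, in the limit $u\downarrow\max_{i\in F}d_i$. □

### 4.2 Tightness of the Bound for (CIA-D)

In the following example one mode dominates, so that its pauses are forced to lie near a lattice. The other modes then require one pause more than the lattice provides.

**Proposition 1 (Lower bound for (CIA-D))** *Let $n_\omega\ge2$, $\bar\Delta>0$ and $C_D\ge0$. For every*

$$
\vartheta<\Bigl(\frac{M_D+1}{2}-\frac1{2n_\omega-2}\Bigr)\bar\Delta,
$$

*there is an instance of (CIA-D) on a sufficiently long equidistant grid of mesh size $\bar\Delta$ with $\theta^\star>\vartheta$.*

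*Proof* Scale so that $\Delta=1$, and put $m:=M_D$ and $q:=n-2$. On each interval, mode 1 receives the relaxed value $1-\eta$ and one other mode receives $\eta$, where $\eta>0$ is small. We call $x=\eta(t-t_0)$ the *level* at time $t$. The deviation of mode 1 is its total inactive time minus $x$.

If $n=2$, choose $\eta$ with $(1-\eta)m>2\vartheta$. A control with deviation at most $\vartheta$ cannot leave mode 1 inactive on $m$ consecutive intervals. By the MD constraint, mode 1 is then inactive only among the first and the last $m-1$ intervals. For large $N$ its deviation falls below $-\vartheta$.

Now let $n\ge3$. After increasing $\vartheta$, we may write $\vartheta=m/2+\beta$ with rational $0\le\beta<q/(2q+2)$. Choose a rational $\varepsilon\in(0,1)$ so small that $\lambda:=2\vartheta-1+2\varepsilon$ satisfies

$$
q\lambda+2\beta+3\varepsilon<qm. \tag{4.1}
$$

We divide the level axis into segments and specify which mode receives $\eta$ on each. The first and the last segment have length one and belong to mode 2. Between them we place one *round* for each $o\in\{0,\dots,m\}$:

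1. For each $l\ge3$, assign a segment to $l$ after which $A_l\equiv-\vartheta-\varepsilon\pmod 1$.
2. Assign to mode 2 a segment that ends at a level $X\equiv o+m/2+\beta+2\varepsilon\pmod m$.
3. Starting at $X$, assign consecutive segments $[x_l,x_l+\lambda]$ to the modes $l=3,\dots,n$.

All lengths are rational. Choose $\eta$ so that they are integer multiples of $\eta$, and so that $\eta(m+1)<\varepsilon$ and $(1-\eta)(m+1)>2\vartheta$.

Suppose that a feasible control has deviation at most $\vartheta$. Then mode 1 is never inactive on $m+1$ consecutive intervals. Let $o\le m$ be the length of its initial inactive period. Every later inactive period that starts no later than the last segment has exactly $m$ intervals. We call these periods *pauses*.

If the $j$th pause starts at level $x$, the deviation bounds at its two ends give

$$
o+(j-1)m-x\ge-\vartheta,\qquad o+jm-x-\eta m\le\vartheta.
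$$

Thus all levels of this pause lie within $\beta+\varepsilon$ of $c_j:=o+(j-\frac12)m$.

Consider the round belonging to $o$. At level $x_l$, the deviation of mode $l\ge3$ is at least $-\vartheta$ and congruent to $-\vartheta-\varepsilon$ modulo 1. Hence it is at least $1-\vartheta-\varepsilon$. Unless $l$ is activated, its deviation exceeds $\vartheta$ immediately after level $x_l+\lambda-\varepsilon$. So some pause meets $[x_l,x_l+\lambda-\varepsilon]$.

These $q$ pauses are distinct, since $\eta m<\varepsilon$. With $c:=X-\beta-2\varepsilon$, their numbers $c_j$ lie in

$$
[c+\varepsilon,\ c+q\lambda+2\beta+3\varepsilon]\subset(c,\ c+qm),
$$

by (4.1). All $c_j$ are congruent to $c$ modulo $m$, so this interval contains at most $q-1$ of them. This is a contradiction. □

**Corollary 1 (Optimality of the constants)** *Fix $n_\omega\ge2$ and $C_D>0$. The supremum of $\theta^\star$ for (CIA-D) over all horizons, all relaxed controls and all grids of mesh size $\bar\Delta$ tends to $\frac12C_D$ as $\bar\Delta\to0$. Moreover, no bound $\frac12C_D+c\bar\Delta$ with $c<1$ holds for all instances with arbitrary $n_\omega$ and $C_D$.*

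*Proof* The first claim combines Theorem 2 and Proposition 1. For the second, fix any integer $m\ge1$, and let $C_D\downarrow(m-1)\bar\Delta$ and $n_\omega\to\infty$ in Proposition 1. □

### 4.3 Implications for the Objective of (CIA-UD)

**Corollary 2 (Upper bound for (CIA-UD))** *Every instance of (CIA-UD) satisfies $\theta^\star\le\frac12C_D+C_U+\bar\Delta$. On an equidistant grid,*

$$
\theta^\star\le\tfrac12\bigl(\lceil M_D/M_U\rceil+1\bigr)M_U\bar\Delta.
$$

*Proof* Starting at $t_0$, repeatedly pass to the first later grid point at distance at least $C_U$, or to $t_N$ if there is none. This gives a subgrid of mesh size at most $C_U+\bar\Delta$. In the equidistant case, its mesh size is at most $M_U\bar\Delta$ and its effective down time is at most $\lceil M_D/M_U\rceil M_U\bar\Delta$.

Average the relaxed control over the intervals of the subgrid and apply Theorem 2. The result satisfies both dwell time constraints. Each deviation from the original relaxed control is monotone between consecutive subgrid points, so the bound also holds on the original grid. □

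## 5 Conclusions

On fine grids and long horizons, the worst-case rounding gap caused by a minimum down time is half of that time, whatever the number of modes. The bound $\frac12C_D+\bar\Delta$ holds on every grid and is achieved in polynomial time.

Two questions remain open. The first is whether the lower bound of Proposition 1 is exact for every $n_\omega$ and $M_D$, as it is for $M_D=1$ [7, 10]. The second is the optimal bound for (CIA-UD) when $0<C_U<C_D$.

## A Proof of Theorem 1

### A.1 Lemmata for DBR Approximation Results

Primed quantities refer to an extension of the schedule under discussion.

**Lemma 1 (Deadlines in a balanced schedule)** *Consider a valid, balanced schedule ending at $t$. A mode with a predecessor has deadline at least $\tau(t)$. A mode with two predecessors has deadline at least $\tau(\sigma(t))$.*

*Proof* If $j\ge2$ modes are due at $u$, then (3.3) gives $u>t+jB-\Delta$. Now use $\tau(t)\le t+2B-\Delta$ and $\tau(\sigma(t))\le t+3B-\Delta$. □

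**Lemma 2 (Criteria for balance)** *Let $S'$ extend $S$ from $t$ to $t'$, and let $u\ge t'$. Then $S'$ is balanced at $u$ in each of the following situations.*

*(i) $S$ is balanced at $u$, and every mode $i$ used in the extension lies in $H(u)$ and has $Q'_i(u)\ge0$.*

*(ii) There are a set $F\supseteq H'(u)$, with $Q'_i(u)\ge0$ for $i\in F$, and a point $v\in[t',u]$ such that $Q'_F(v)\le v-t'+\Delta$.*

*Proof* We may assume $|H'(u)|\ge2$. In situation (ii), $Q'_{H'(u)}(u)\le Q'_F(u)\le Q'_F(v)+u-v$. Situation (i) is the special case $F=H(u)$, $v=u$. □

The sign condition holds automatically for members of $H(u)$ that are used for at most $B$ time units. We mention it only for longer runs. In particular:

$$
\text{Activating one of the first two modes for at most $B$ time units preserves balance.} \tag{A.1}
$$

When checking balance, we consider only points $u$ at which at least two modes are due in the extension.

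**Lemma 3 (Greedy step)** *Let $S$ be valid and balanced and end at $t$. Let $j$ be a free mode that fits $[t,\sigma(t)]$, and suppose that $Q_i(\sigma(t))\le0$ for all $i\prec j$. Then activating $j$ on $[t,\sigma(t)]$ gives a valid, balanced schedule. This schedule is regular if all modes blocked in $S$ are released by $\sigma(t)$.*

*Proof* Every $i\ne j$ has $Q_i(\tau(t))\le B$. For $i\prec j$ this follows from (3.1) and (3.2), and for $j\prec i$ it follows from Lemma 1. So the extension is valid.

If $j\in H(u)$, Lemma 2(i) gives balance at $u$. Otherwise all due modes precede $j$, and Lemma 2(ii) applies with $F=H(u)$ and $v=\sigma(t)$.

Under the last hypothesis, only a mode deactivated at $t$ can be blocked at $\sigma(t)$. If it is blocked, then (R1) was shown above, (R2) is immediate, and the schedule is of type I. □

In particular, Lemma 3 applies to the first mode that fits $[t,\sigma(t)]$, and also to the first mode with $Q_j(\sigma(t))>0$, provided the mode is free. Both modes exist by (3.2).

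For the remainder of this subsection, let $S$ be regular with a blocked mode. We use the notation of Definition 7 and put

$$
s_1:=\sigma(r),\qquad s_2:=\sigma(s_1),\qquad \ell:=s_1-r.
$$

We make the following assumptions:

$$
Q_f(r)>0\quad\text{and}\quad f\prec k, \tag{A.2}
$$

$$
p\in G\cap\{g_1,g_2\}\ \Rightarrow\ Q_f(t)\le0,\qquad\quad r<s\ \Rightarrow\ p\text{ fits }[t,r]. \tag{A.3}
$$

The *plain bridge* activates $k$ on $[t,r]$. For $g\in\{g_1,g_2\}$, the *$g$-bridge* is defined as follows.

- If $g\notin G$, it is the plain bridge.
- If $g\in G$ and $g\ne p$, let $z\in(t,r]$ be the first grid point such that $g$ fits $[z,r]$. Activate $k$ on $[t,z]$ and $g$ on $[z,r]$.
- If $g=p\in G$, let $x\in[t,r)$ be the last grid point such that $p$ fits $[t,x]$. Activate $p$ on $[t,x]$ and $k$ on $[x,r]$.

In the second case, minimality of $z$ gives

$$
Q'_g(r)<\Delta-B. \tag{A.4}
$$

In the third case, maximality of $x$ gives $Q'_p(x^+)<\Delta-B$, and (A.3) gives $Q_f(x^+)\le x^+-t$. By (3.2), $Q'_{\{f,p\}}(r)<\Delta-B+r-t$. Since $Q_f(r)\le B$ and $r-t\le B$, both cases yield

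$$
Q'_{\{f,g\}}(r)<\Delta\qquad\text{for }g\in G. \tag{A.5}
$$

Let $S_g$ be the schedule consisting of $S$, the $g$-bridge, and $f$ on $[r,s_1]$. Let $T$ be the corresponding schedule with the plain bridge.

**Lemma 4 (Properties of bridges)** *Assume (A.2) and (A.3).*

*(a) The schedules $S_g$ and $T$ are valid. After the plain bridge, $Q'_k(\tau(r))\le B$.*

*(b) The extension by the $g$-bridge is balanced at $u$, except possibly when $g=g_2$ and $H(u)=\{f,g_1\}$.*

*(c) If $S_g$ is not balanced, then one of the following holds.*

- *(E1) $g=g_2$, and some $u$ satisfies $H(u)=\{f,g_1\}$, $Q_f(u)>B+\ell$ and $Q_{H(u)}(u)>u-r+\Delta$.*
- *(E2) $g=p$ and $g_1\prec g_2\prec f$.*

*Proof* (a) By (R2), the modes of a bridge are free. Each is used on one interval that it fits, and $p$, if used, comes first. The mode $f$ is released by $r$ and has $0<Q_f(r)\le B$.

It remains to bound the other deviations from above. Members of $G$ have $Q_i(r)<0$, hence $Q_i(s_1)\le B$. Modes with two predecessors have $Q_i(\tau(r))\le B$ by Lemma 1. This leaves only $k$ when $G=\emptyset$, in which case the bridge is plain. If $k$ is due at $\tau(r)$ in $S$, then so is $f$, and

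$$
B+Q_k(\tau(r))<\tau(r)-t+\Delta\le 2B+r-t.
$$

Since $k$ receives $r-t$ time units, $Q'_k(\tau(r))\le B$.

(b) Put $F:=H(u)$. If $k\in F$, apply Lemma 2(i). Otherwise $F\subseteq G\cup\{f\}$. If $f\notin F$, then $Q'_F(r)<0$. If $f,g\in F$, then $Q'_F(r)<\Delta$ by (A.5). In both cases Lemma 2(ii) applies. The only other possibility is the stated exception.

(c) Let $S_g$ violate balance at $u$, and put $F:=H(u)$. In the exceptional case of (b), both $f$ and $g_1$ are still due in $S_g$, and the violation implies (E1).

Outside that case, (b) and Lemma 2(i) show that $f\notin F$. Then $g_1,g_2\in F\subseteq G$, and both precede $f$. If $g\ne p$, then (A.4) gives $Q'_F(s_1)\le Q'_F(r)+\ell<\Delta$, contrary to Lemma 2(ii). So (E2) holds. □

### A.2 Proof of the Extension Step

Let $S$ be regular and end at $t$. If no mode is blocked, apply Lemma 3. Otherwise we use the notation above. Unless stated otherwise, $Q$, $H$, $d$ and $\prec$ refer to $S$.

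All modes blocked in $S$ are released by $r$. All modes deactivated at or before $r$ are released by $\tau(r)\le s_2$. These facts supply the last hypothesis of Lemma 3 wherever we need it. Furthermore, the definition of $r$, Lemma 1 and (3.2) give

$$
r<s\quad\Rightarrow\quad Q_f(s)>B,\quad f\text{ is the first mode},\quad Q_f(t)>0. \tag{A.6}
$$

Each case below assumes that the earlier cases do not apply.

**Case 1: $Q_f(r)\le0$ or $k\prec f$.**

By (A.6), $r=s$. Lemma 3 applies to $k$ and gives a regular schedule. From now on, (A.2) holds.

**Case 2: $S$ is of type I, $Q_f(t)>0$, and $p$ does not fit $[t,r]$.**

Let $S^e$ be the restriction of $S$ to $[t_0,e]$. It has $Q^e_p=Q_p+t-e$, and $Q^e_i=Q_i$ for $i\ne p$. Extend $S^e$ by $f$ on $[e,t]$.

The mode $f$ fits this interval, because $Q_f(t)>0$ and $t-e\le B$. Since $p$ does not fit $[t,s]$, we have $Q^e_p(s)<B$. All other deviations are as in $S$. So the new schedule is valid.

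If $f\in H^e(u)$, Lemma 2(i) gives balance at $u$. Otherwise $F:=H^e(u)\subseteq G\cup\{p\}$, and no member of $F$ fits $[t,s]$ in $S$. Then every $i\in F$ has $Q^e_i(s)<B$, so $u>s$. Moreover,

$$
Q^e_F(s)<(s-t-B)+(t-e)\le s-t.
$$

Lemma 2(ii) applies with $v=s$.

The new schedule has no blocked mode, so Lemma 3 extends it to a regular schedule ending at $s$.

From now on, (A.3) holds as well. For type II it is part of the definition. For type I it follows from (A.6) and the exclusion of Case 2.

To distinguish the remaining cases, we account in advance for the run of $f$ on $[r,s_1]$. Put $\hat Q_f:=Q_f-\ell$, and $\hat Q_i:=Q_i$ for $i\ne f$. We call the deadline order defined by $\hat Q$ the *credited order*. Let $b$ be the first mode in this order that fits $[s_1,s_2]$ with respect to $\hat Q$. It exists because $\hat Q_{[n]}(s_2)>0$.

**Case 3: $b$ precedes $k$ in the credited order.**

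Then $b\in G\cup\{f\}$. Choose $g:=g_1$ if $b\ne g_1$, and $g:=g_2$ otherwise. The $g$-bridge does not use $b$. Therefore $b$ is the first mode of $S_g$ that fits $[s_1,s_2]$.

The mode $b$ is also free at $s_1$. This needs an argument only if $b=p$. In that case $p\in G$, so $r=s$ by (A.3), and $p$ is released at $\tau(t)\le s_1$.

If $S_g$ is balanced, Lemma 3 applied to $b$ completes the step. Otherwise (E1) or (E2) holds, and we extend $S$ differently.

*Case 3a: (E1) holds.* Here $g_1=b\in G$, and $f$ and $g_1$ are the first two modes. Put

$$
u_0:=\max\{d_f,d_{g_1}\},\qquad \mu:=Q_{\{f,g_1\}}(u_0)-(u_0-r).
$$

Lemma 1 gives $u_0\ge r$. By (E1) and (3.2),

$$
\Delta<\mu\le Q_{\{f,g_1\}}(r)\le B+Q_{g_1}(r)<r-t. \tag{A.7}
$$

Choose an interval $I\subset[t,r]$ with grid points as endpoints and $\mu-\Delta<|I|\le\mu$. Let it start at $t$ if $g_1=p$, and end at $r$ otherwise. Take the $g_2$-bridge and reassign $I$ to $g_1$. Call the resulting schedule $S'$.

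We first check that $g_1$ fits $I$. If $g_1\ne p$, then $Q_{g_1}(r)\ge\mu-B$ by (A.7). If $g_1=p$ and $I=[t,x]$, then $Q_f(x)\le x-t$ by (A.3), and

$$
Q_p(x)\ge\mu-(r-x)-(x-t)\ge|I|-B.
$$

The intervals of the other modes only shrink, and $p$ still comes first if it is used. All modes have $Q_i(r)\le B$. Hence $S'$ is valid.

If $H(u)=\{f,g_1\}$, then $S'$ is balanced at $u$ by Lemma 2(ii) with $v=u_0$, since $|I|>\mu-\Delta$. For every other set $F=H(u)$, the proof of Lemma 4(b) still applies. Indeed, $g_1\in F$, so the reassignment does not increase $Q'_F(r)$. Thus $S'$ is balanced.

*Claim. Let $v\in[s_1,\tau(r)]$ be a grid point with $Q'_{g_1}(v)\le B$. Then $S'$ followed by $f$ on $[r,v]$ is valid and balanced.*

If $v\le u_0$, then $|I|\le\mu$ and (3.2) give $Q'_{\{f,g_1\}}(v)\ge v-r$, so $f$ fits $[r,v]$. If $v>u_0$, it fits because $Q_f(v)>B$ and $v-r\le2B$. All modes other than $f$ and $g_1$ have two predecessors in $S$, and hence deadlines at least $\tau(r)$. This proves validity.

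By (E1), $f$ is among the first two modes both before and after its run on $[r,s_1]$. Since $v-s_1\le B$, two applications of (A.1) prove balance, and the claim follows.

We now finish in one of three ways.

- Suppose $Q'_{g_1}(\tau(r))\le B$. Apply the claim with $v=\tau(r)$. The resulting schedule has no blocked mode and is regular.

- Suppose $Q'_{g_1}(\tau(r))>B$ and $g_1\ne p$. Then $g_1$ is the last active mode of $S'$. It is first in the order of $S'$ by Lemma 1, and $Q'_{g_1}(s_1)>0$. Continue it until $s_1$ by Lemma 3. Afterwards, the first mode with positive forward deviation at $s_2$ is $f$ or $g_1$. Both are free, so Lemma 3 gives a regular schedule.

- Suppose $Q'_{g_1}(\tau(r))>B$ and $g_1=p$, with $I=[t,x]$. Put $v:=\max\{s_1,\tau(x)\}\le\tau(r)$. Since $p\in G$, we have $Q'_p(v)<v-x-B\le B$, so the claim applies. At time $v$, the mode $p$ is free. It is due at $\sigma(v)\ge\tau(r)$, and so it is the first mode by Lemma 1. Lemma 3 applied to $p$ gives a regular schedule.

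*Case 3b: (E2) holds.* Write $\{g_1,g_2\}=\{p,h\}$. Both modes lie in $G$, so $r=s$. By Lemma 4(b), the $p$-bridge and the $h$-bridge both give balanced schedules.

As long as $f$ has not been used again, its forward deviation is positive from $r$ on. The first mode with positive forward deviation then lies in $G\cup\{f\}$.

- Suppose $Q_p(s_2)\le0$. Take the $p$-bridge. The first mode with positive forward deviation at $s_1$ is not $p$, so it is free. Activate it on $[r,s_1]$ by Lemma 3. It is not $f$, since $S_g$ is not balanced. The first mode with positive forward deviation at $s_2$ is therefore again a free member of $(G\cup\{f\})\setminus\{p\}$. Lemma 3 gives a regular schedule.

If instead $Q_p(s_2)>0$, take the $h$-bridge and denote its forward deviations by $Q'$. The mode $p$ is then released by $s_1$.

- Suppose $Q'_h(s_2)>B$. Then $h$ is free, fits $[r,s_1]$, and is among the first two modes by Lemma 1. Activate it on $[r,s_1]$. Balance follows from (A.1). The upper bounds hold because every mode lies in $G$ or has two predecessors in $S$. At $s_1$ all of $G\cup\{f\}$ is free, so Lemma 3 gives a regular schedule.

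- Suppose $Q'_h(s_2)\le B$. The schedule $S_h$ is valid and balanced by Lemma 4. Extend it by $p$ on $[s_1,s_2]$, an interval that $p$ fits. In $S_h$, only $h$ can precede $p$. So (A.1) gives balance, and Lemma 1 shows that all modes other than $p$ and $h$ have deadlines at least $\tau(s_1)$. The extension is therefore valid, and only $f$ can be blocked. If it is blocked, the schedule is regular of type I.

**Case 4: $b$ does not precede $k$ in the credited order.**

The schedule $T$ is balanced. Indeed, if $k\in H(u)$, then also $f\in H(u)$, and Lemma 2(i) applies. Otherwise all modes due at $u$ in $T$ precede $k$ in the credited order. They have $\hat Q_i(s_1)\le\hat Q_i(s_2)<0$, and Lemma 2(ii) applies with $v=s_1$.

By Lemma 4(a), $T$ also satisfies (R1), with $k$ and $r$ in the roles of $f$ and $e$.

*Case 4a: $k=p$ or $\tau(t)\le s_1$.* Only $k$ can be blocked in $T$, and we may assume that it is. If $f$ fits $[s_1,s_2]$ in $T$, then $T$ is regular of type II.

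Otherwise we show that the plain bridge is balanced, so that $T$ is regular of type I. If $k\in H(u)$, use Lemma 2(i). If not, then $F:=H(u)\subseteq G\cup\{f\}$, and no member of $F$ fits $[s_1,s_2]$ with respect to $\hat Q$. Each $i\in F$ has $Q_i(s_2)<\ell\le B$, so $u>s_2$. Moreover,

$$
Q_F(s_2)<s_2-s_1-B+\ell\le s_2-r,
$$

and Lemma 2(ii) applies with $v=s_2$.

*Case 4b: $k\ne p$ and $s_1<\tau(t)$.* By (3.1), $r<s$. Hence (A.6) holds and $p$ fits $[t,r]$. In particular $f\prec k\prec p$. By Lemma 1, all modes other than $f$ have deadlines at least $\tau(t)$, and $d_p\ge\tau(r)$. Since $Q_f(s)>B$, the mode $f$ fits $[r,r+2B]$.

For grid points $y$, consider the following extensions of $S$:

$$
\begin{aligned}
T_y&:\quad p\text{ on }[t,r],\ \ f\text{ on }[r,y],&&s\le y\le s_1,\\
U_y&:\quad k\text{ on }[t,r],\ \ f\text{ on }[r,y],&&s_1\le y\le\tau(t).
\end{aligned}
$$

All of them are valid, by the preceding observations. The schedule $U_{s_1}=T$ is balanced.

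Suppose that, in either family, the member $S'$ ending at $y$ is balanced, while the member ending at $y^+$ violates balance at $u$. By Lemma 2(i), $f\notin F:=H'(u)$. So both members have the same due set at $u$, and

$$
|F|\ge2,\qquad Q'_F(u)>u-y,\qquad u>\sigma(y). \tag{A.8}
$$

The last inequality follows from Lemma 1.

*First suppose that some $T_y$ is balanced,* and take the largest such $y$. If $y=s_1$, then only $p$ is blocked, $d_p\ge\tau(r)$, and $f$ still fits $[s_1,s_2]$. So $T_y$ is regular of type II.

If $y<s_1$, take $u$ and $F$ as in (A.8). We have $p\notin F$, because otherwise $p,f\in H(u)$, and Lemma 2(i) applied to $S$ would exclude the violation. Thus all members of $F$ are free in $T_y$.

By (A.8) and (3.2), some member of $F$ fits $[y,\sigma(y)]$. Since $F$ is an initial segment, the first fitting mode $j$ lies in $F$. Activate it by Lemma 3, and denote the new forward deviations by $Q''$. The new due set $F''$ at $u$ is $F$ or $F\setminus\{j\}$. It is nonempty and consists of free modes.

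Put $v:=\sigma(\sigma(y))$. If $v\ge u$, every member of $F''$ fits $[\sigma(y),v]$. If $v<u$, then $Q''_F(v)\ge v-\sigma(y)$, and $Q''_j(v)\le B$ in case $j\notin F''$. Hence

$$
Q''_{F''}(v)\ge v-\sigma(y)-B,
$$

and again some member of $F''$ fits. The first fitting mode is therefore free, and Lemma 3 gives a regular schedule.

*Now suppose that no $T_y$ is balanced.* Let $T_s$ violate balance at $u_1$, and let $T_{s_1}$ violate it at $u_2$. Lemma 2(i) shows that $u_1,u_2\le d_p$.

We have $f\in H(u_1)$, since $f$ is the first mode. The mode $f$ must remain due at $u_1$ in $T_s$. Otherwise the left side of (3.3) would drop by more than $B\ge s-t$, and there would be no violation. Consequently,

$$
Q_f(u)>B+s-r\ge\tau(t)-r\qquad\text{for all }u\ge d_p. \tag{A.9}
$$

The blocked modes of $T$ are $k$ and $p$, and $f$ fits $[s_1,s_2]$ in $T$. If $f$ precedes $p$ in $T$, then (R2) holds, and $T$ is regular of type II.

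Assume therefore that $p$ precedes $f$ in $T$. Then neither $p$ nor $f$ is due at $u_2$ in $T_{s_1}$. Since at least two modes are due there, some $j\notin\{f,k\}$ precedes $p$.

Take the largest $y$ for which $S':=U_y$ is balanced. We show that $S'$ is regular. We may assume that it has a blocked mode. Its last active mode is $f$, and $k$ was deactivated at $r$.

- (R1) follows from $y\ge s_1$ and Lemma 4(a).

- (R3) holds with type II. Indeed, $f$ fits $[y,\tau(r)]$ in $S'$, and it is preceded by the two modes $j$ and $p$, neither of which is $k$.

- (R2) is immediate if $y=\tau(t)$, because $p$ is then free. Otherwise take $u$ and $F$ as in (A.8). If $p\in F$, then $k,f\in H(u)$. By (A.9), the sign condition of Lemma 2(i) would then hold for the extension of $S$ to $U_{y^+}$, which excludes the violation. So $p\notin F$.

  Let $r'\le\sigma(y)$ be the point that Definition 7 assigns to $S'$ in place of $r$. Then $Q'_k(r')\le B$, and (A.8) gives $Q'_{F\setminus\{k\}}(r')\ge r'-y-B$. Hence some member of $F\setminus\{k\}$ fits $[y,r']$. It precedes $p$, which is the only blocked mode besides $k$. This proves (R2).

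In every case we have obtained a regular schedule that ends after $t$. □
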